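\documentclass[12pt,a4paper]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of Posterior Robustness for the Correlation-Intact Sandwich Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The correlation-intact sandwich mixture is a Bayesian model for multivariate data in which individual entries may be outlying. Hamura, Irie and Sugasawa proved that, under a moment condition on the prior, its posterior ignores these entries as they diverge. We give a short, self-contained proof of their theorem. The argument consists of one truncation and one inequality for a normal density along a line, obtained by completing the square. Together they give an explicit function that dominates the scaled likelihood. The proof covers every prior allowed in the original theorem and weakens the moment condition by replacing a power with a logarithmic factor. An example shows that the exponent of the logarithm cannot be lowered.
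\end{abstract}

\noindent{\bf Key words}: Element-wise contamination; Log-Pareto tail; Multivariate regression; Posterior robustness.

\section{Introduction}

A Bayesian model is posterior robust when observations that move off to infinity leave no trace in the posterior. The limit of the likelihood is usually easy to find. The work lies in the normalizing constant, which integrates over parameter values that can follow the outliers.

For a univariate response, robustness under super heavy-tailed errors was established by \cite{D15}, \cite{GDB20} and \cite{HIS22}, among others. Shorter arguments were later given by \cite{H23}, under a bound on the prior density of the coefficients, and by \cite{G25}, for normal or sub-exponential priors on the coefficients. Both assume independent errors and limit the number of outliers. For vector responses, \cite{AS26} treat models with one latent scale per observation. None of these results covers the correlation-intact sandwich mixture (CSM) of \cite{HIS25}, in which the errors are correlated and each entry has its own scale. The robustness theorem for the CSM allows any number of outliers and asks only for one finite prior moment.

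To our knowledge, the only proof of that theorem is the original one. It expands the likelihood over all assignments of the entries to the two mixture components, and proceeds in three steps. Two steps construct separate dominating functions, for the likelihood and for the main part of the normalizing constant. The third writes the remainder as a risk function, differentiates it in the size of the outliers following \cite{K94}, and interprets the result through an auxiliary model with power truncated normal distributions.

We replace these steps with two short lemmas. The first splits the likelihood according to whether the coefficients and the Gaussian errors are small relative to the outliers. Where they are small, only the tail of the mixing distribution is involved, so the mixture components never have to be enumerated. The second lemma bounds the remaining part by a radial integral, which polar coordinates turn into a probability density. Likelihood robustness follows from the first lemma alone.

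Several ideas are taken from \cite{HIS25}: passing from the latent scales to the errors, doubling the covariance in the remainder, and treating the direction of the outliers as data, so that a marginal density is finite almost everywhere. Our second lemma does the job of their risk-difference calculation, which also integrates along the path of the outliers. A cut at the square root of the outlier size was used for a scale parameter by \cite{DG19}. The new ingredients are the joint truncation and the form and direct proof of the second lemma. No result of these papers is used in the proofs.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} states the theorems and examines their conditions, and Section~\ref{sec:disc} concludes. Complete proofs follow in the Supplementary Materials.

\section{Multivariate Model and Mixing Distribution}\label{sec:model}

\subsection{Sandwich covariance}

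We stack $n$ observations of dimension $p$ into a vector $y\in\R^m$, where $m=np$. Let $X$ be the stacked $m\times q$ design matrix, with rows $x_j^\top$. The parameter is $\theta=(\beta,\Sigma)$, where $\beta\in\R^q$ and $\Sigma$ is a positive definite $p\times p$ matrix. The model is
\begin{equation}\label{eq:model}
y\mid t,\theta\sim \mathrm{N}_m(X\beta,\,TVT),\qquad V=I_n\otimes\Sigma,\qquad T=\mathrm{diag}(t_1,\dots,t_m),
\end{equation}
where the latent variables $t_j$ are independent draws from a fixed mixing distribution on $\R\setminus\{0\}$. The likelihood with $t$ integrated out is denoted by $p(y|\theta)$.

\subsection{Distribution of the latent variables}

The CSM uses the mixing distribution
\begin{equation}\label{eq:csm}
(1-\phi)\delta_{\{1\}}+\phi\,\pi_{\rm LP},\qquad
\pi_{\rm LP}(t)=\frac{\gamma\,\mathbf 1[|t|>1]}{2|t|(1+\log|t|)^{1+\gamma}},
\end{equation}
with fixed $\phi\in(0,1)$ and $\gamma>0$. We need only two of its properties.
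\begin{itemize}
\item[(T)] {\it Tails.} Outside a bounded interval, the mixing distribution has a density $\pi$, and $\pi(t)|t|(\log|t|)^{1+\gamma}\to A$ as $|t|\to\infty$, for some constants $A,\gamma>0$.
\item[(S)] {\it Support.} $|t_j|\ge1$ with probability one.
\end{itemize}
For (\ref{eq:csm}), condition (T) holds with $\pi=\phi\,\pi_{\rm LP}$ and $A=\phi\gamma/2$.

\section{Theory of Posterior Robustness}\label{sec:theory}

\subsection{Outliers and robustness}

Partition $\{1,\dots,m\}$ into a set $\Lc$ of outlying entries and its complement $\Kc$. The data move along the line
\[
y=c+\omega d,\qquad \omega\to\infty,\qquad d_j\neq0\iff j\in\Lc,
\]
so that $y_\Kc=c_\Kc$ stays fixed. We assume $\ell=|\Lc|\ge1$, since otherwise there is nothing to prove. The marginal density of $y_\Kc$ given $\theta$ is $p(y_\Kc|\theta)$, read as $1$ if $\Kc$ is empty. The prior density is $p_0$, and $\E_0$ denotes expectation under it. For each $\Lc$, ``almost all $(c,d)$'' refers to Lebesgue measure on $(c,d_\Lc)$.

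\begin{df}[\citealp{HIS25}]
Posterior robustness means that, for almost all $(c,d)$, we have $p(\theta|y)\to p(\theta|y_\Kc)$ at every $\theta$ as $\omega\to\infty$.
\end{df}

\subsection{Robustness of the likelihood and the posterior}

Throughout, we write
\[
C(\omega)=\prod_{j\in\Lc}\pi(|y_j|),\qquad a=(1+\gamma)\ell,
\]
and use two functions of the parameter,
\[
s=3+\|\beta\|^2+\tr\Sigma,\qquad h=(1+\|\beta\|)\bigl\{1+\sqrt{\tr(\Sigma^{-1})}\bigr\}.
\]

\begin{thm}\label{thm:like}
Consider model (\ref{eq:model}) under (T). If (S) holds, then for every $(c,d)$ and every $\theta$,
\[
p(y|\theta)/C(\omega)\to p(y_\Kc|\theta)\qquad\text{as }\omega\to\infty.
\]
Without (S), the same limit holds whenever $c_j\ne x_j^\top\beta$ for all $j\in\Kc$.
\end{thm}

Applied to each observation separately, this gives Theorem~1 of \cite{HIS25}, without the assumption of a bounded mixing density. It also applies directly to the CSM, whose mixing distribution has an atom. The main result concerns the posterior.

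\begin{thm}\label{thm:post}
Consider model (\ref{eq:model}) under (T) and (S), and suppose that
\begin{equation}\label{eq:moment}
\E_0[\,h\,(\log s)^a\,]<\infty.
\end{equation}
Then posterior robustness holds. For the same $(c,d)$, the posterior also converges in total variation.
\end{thm}

Theorem~2 of \cite{HIS25} asserts posterior robustness of the CSM when, for some $\kappa>0$ and with $\sigma_k^2=\Sigma_{kk}$,
\begin{equation}\label{eq:original}
\E_0\Bigl[(1+\|\beta\|^{1+\kappa})\Bigl(1+\sum_{k=1}^p\sigma_k^\kappa\Bigr)\bigl\{1+\sqrt{\tr(\Sigma^{-1})}\bigr\}\Bigr]<\infty.
\end{equation}
This condition implies (\ref{eq:moment}) for every $\Lc$. Indeed, up to constant factors, $(\log s)^a$ is at most $s^{\kappa/2}$, which is at most $(1+\|\beta\|^\kappa)(1+\sum_k\sigma_k^\kappa)$; and $(1+x)(1+x^\kappa)\le4(1+x^{1+\kappa})$ for $x\ge0$. Thus Theorem~\ref{thm:post} contains the original theorem in full.

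The proofs are in Sections~\ref{sm:like} and \ref{sm:post}. The central estimate is that, for large $\omega$ and all $\theta$,
\begin{equation}\label{eq:dom}
\frac{p(y|\theta)}{C(\omega)}\le M\bigl\{p(y_\Kc|\theta)+h(\log s)^aJ(c,d|\theta)\bigr\},
\end{equation}
where $M$ does not depend on $(\omega,\theta)$ and
\begin{equation}\label{eq:J}
J(c,d|\theta)=\int_{\R}|\tau|^{\ell-1}\,p(c+\tau d\,|\,\beta,2\Sigma)\,\mathrm d\tau .
\end{equation}
As a function of $c_\Kc$ and the unit vector $d_\Lc$, $J/2$ is a probability density. This makes the right side of (\ref{eq:dom}) integrable under the prior for almost all $(c,d)$.

\subsection{On necessity of the logarithmic factor and the exceptional set}\label{sec:nec}

The following examples show that the exponent $a$ cannot be reduced in general, and that ``almost all'' cannot be replaced with ``all''. They are not needed for the theorems.

\begin{prp}\label{prp:nec}
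Consider the CSM with $n=1$, $p=q=\ell$ and $X=I_p$.
\begin{itemize}
\item[(i)] There is a prior with $\E_0[h(\log s)^{a'}]<\infty$ for all $a'<a$ under which the convergence in Definition~1 fails for every $(c,d)$.
\item[(ii)] If $\ell\ge2$, then for any given $(c,d)$ there is a prior satisfying (\ref{eq:original}) under which the convergence fails at that $(c,d)$.
\end{itemize}
\end{prp}

\section{Discussion}\label{sec:disc}

The proof separates the roles of the assumptions. The symmetric log-Pareto tails identify the limit, and this part needs no prior moments. The moment condition is used only for the remainder: $h$ is the cost of bounding a normal density on a line by its radial integral, and $(\log s)^a$ offsets the logarithmic factors in $C(\omega)$. The argument uses a proper prior and outliers that move along a line. It does not address improper priors, or outliers that diverge at different orders of magnitude.

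\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Notation for the proofs}

Let $g_W$ be the density of $\mathrm N_m(0,W)$, and let $\E_t$ denote expectation over the latent variables. With residuals $r_j=y_j-x_j^\top\beta$ and errors $\xi_j=r_j/t_j$, the likelihood is
\begin{equation}\label{eq:lik}
p(y|\theta)=\E_t\biggl[\frac{g_V(\xi)}{\prod_{j=1}^m|t_j|}\biggr].
\end{equation}
The constant $M$ may change from line to line. Both $M$ and the threshold implicit in ``large $\omega$'' may depend on $(c,d)$, the design and the mixing distribution, but never on $\theta$, $t$ or $\omega$.

\section{Theorem~\ref{thm:like}}\label{sm:like}

\subsection{Lemma for the proofs}

\begin{lem}\label{lem:split}
Assume (T) and fix $(c,d)$. For large $\omega$ and all $\theta$, we can write $p(y|\theta)/C(\omega)=G_\omega+R_\omega$, where
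\[
0\le G_\omega\le M\,p(y_\Kc|\theta),\qquad
0\le R_\omega\le M(\log\omega)^ae^{-\omega/(4s)}\,\omega^\ell\,p(y|\beta,2\Sigma).
\]
Moreover, $G_\omega\to p(y_\Kc|\theta)$ at each $\theta$ for which $p(y_\Kc|\theta)$ is finite.
\end{lem}

\begin{proof}
Divide (\ref{eq:lik}) by $C(\omega)$. Let $G_\omega$ be the contribution of the event
\[
B=\{\|\beta\|^2+\|\xi\|^2\le\omega\},
\]
and let $R_\omega$ be the contribution of its complement.

On $B$, both $\|\beta\|$ and $|\xi_j|$ are at most $\sqrt\omega$, whereas $y_j\sim d_j\omega$ for $j\in\Lc$. Hence, for $j\in\Lc$ and uniformly on $B$,
\begin{equation}\label{eq:unif}
r_j/y_j\to1,\qquad\text{and}\qquad |t_j|=|r_j/\xi_j|\ge\omega^{1/3}\quad\text{for large }\omega .
\end{equation}
In particular, these $t_j$ lie in the region where the mixing distribution has density $\pi$. Substituting $t_j=r_j/\xi_j$ for $j\in\Lc$, with $\mathrm dt_j/|t_j|=\mathrm d\xi_j/|\xi_j|$, gives
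\begin{equation}\label{eq:G}
G_\omega=\E_{t_\Kc}\biggl[\int_{\R^\ell}\frac{\rho_\omega\,g_V(\xi)}{\prod_{j\in\Kc}|t_j|}\,\mathrm d\xi_\Lc\biggr],
\qquad
\rho_\omega=\mathbf 1_B\prod_{j\in\Lc}\frac{\pi(r_j/\xi_j)}{|\xi_j|\,\pi(|y_j|)} .
\end{equation}
Only $\rho_\omega$ depends on $\omega$ in this integral. By (T) and (\ref{eq:unif}), uniformly on $B$,
\[
\rho_\omega=\{1+o(1)\}\prod_{j\in\Lc}\Bigl(\frac{\log\omega}{\log|r_j/\xi_j|}\Bigr)^{1+\gamma}\le\{1+o(1)\}\,3^{a}.
\]
So $\rho_\omega\le M$ for large $\omega$. The same formula shows that $\rho_\omega\to1$ for each fixed $(\beta,\xi)$ with $\xi_j\ne0$ for $j\in\Lc$, because such a point eventually belongs to $B$. If $\rho_\omega$ is replaced by $1$ in (\ref{eq:G}), then $\xi_\Lc$ integrates out of the normal density and the result is $p(y_\Kc|\theta)$. This gives the bound on $G_\omega$ and, by dominated convergence, its limit.

Off $B$, since $s$ exceeds both $\|\beta\|^2$ and the largest eigenvalue of $V$, we have $\xi^\top V^{-1}\xi\ge\|\xi\|^2/s\ge\omega/s-1$. Therefore
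\[
g_V(\xi)=2^{m/2}e^{-\xi^\top V^{-1}\xi/4}\,g_{2V}(\xi)\le Me^{-\omega/(4s)}g_{2V}(\xi).
\]
Insert this into (\ref{eq:lik}). Since (T) gives $1/C(\omega)\le M\omega^\ell(\log\omega)^a$, the bound on $R_\omega$ follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:like}}

Fix $\theta$. By Lemma~\ref{lem:split}, it suffices that $p(y_\Kc|\theta)$ is finite and that $p(y|\beta,2\Sigma)$ stays bounded as $\omega\to\infty$. Under (S), both follow from (\ref{eq:lik}) and its analogue for $y_\Kc$, because normal densities are bounded. Without (S), write $1/|t_j|=|\xi_j|/|r_j|$. A normal density times the product of the absolute values of its arguments is bounded, and by assumption every $|r_j|$ stays away from zero as $\omega\to\infty$. \qed

\section{Theorem~\ref{thm:post}}\label{sm:post}

\subsection{Lemma for the proof of Theorem~\ref{thm:post}}

\begin{lem}\label{lem:line}
For each $\ell\ge1$ there is a constant $M_\ell$ such that, for the density $g$ of any nondegenerate $\mathrm N_m(\mu,W)$, any $c\in\R^m$ and any $d\ne0$,
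\[
\sup_{\omega>0}\ \omega^\ell g(c+\omega d)\le M_\ell\bigl\{1+\|W^{-1/2}(c-\mu)\|\bigr\}\int_\R|\tau|^{\ell-1}g(c+\tau d)\,\mathrm d\tau .
\]
\end{lem}

\begin{proof}
Both sides are homogeneous of degree $-\ell$ in $d$, so we may assume $\|W^{-1/2}d\|=1$. Completing the square gives
\[
g(c+\tau d)=Ke^{-(\tau-b)^2/2},\qquad b=d^\top W^{-1}(\mu-c),
\]
with $K>0$ free of $\tau$, and $|b|\le\|W^{-1/2}(c-\mu)\|$ by the Cauchy--Schwarz inequality. Write $\tau=b+x$. Since $|b+x|\le(1+|b|)(1+|x|)$, the supremum is at most
\[
K(1+|b|)^\ell\,\sup_x\,(1+|x|)^\ell e^{-x^2/2}.
\]
On one of the half-lines $x\ge1$ and $x\le-1$ we have $|b+x|\ge1+|b|$, so the integral is at least
\[
K(1+|b|)^{\ell-1}\int_1^\infty e^{-x^2/2}\,\mathrm dx .
\]
The ratio of these two bounds is a constant multiple of $1+|b|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:post}}

By rescaling $\omega$, we may assume that $d_\Lc$ lies on the unit sphere $\mathbb S\subset\R^\ell$. Let $\lambda$ be the surface measure on $\mathbb S$, which is counting measure if $\ell=1$. The cone over a $\lambda$-null set is Lebesgue null, so this reduction preserves the meaning of ``almost all''.

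\medskip\noindent{\it Step 1: the dominating function.}
Apply Lemma~\ref{lem:line} with $\mu=X\beta$ and $W=2TVT$. By (S),
\[
1+\|W^{-1/2}(c-\mu)\|\le1+\sqrt{\tr(\Sigma^{-1})}\,\|T^{-1}(c-X\beta)\|\le Mh .
\]
Averaging the inequality of the lemma over $t$ therefore gives
\[
\omega^\ell\,p(y|\beta,2\Sigma)\le Mh\,J(c,d|\theta),
\]
with $J$ as in (\ref{eq:J}). Also, $\log\omega\le\log s+\omega/s\le(1+\omega/s)\log s$, so for $\omega\ge1$,
\[
(\log\omega)^ae^{-\omega/(4s)}\le M(\log s)^a .
\]
Substituting these two bounds into Lemma~\ref{lem:split} proves (\ref{eq:dom}).

\medskip\noindent{\it Step 2: its integrability.}
Fix $c_\Lc$. For every $\theta$, we have $\int p(y_\Kc|\theta)\,\mathrm dy_\Kc=1$, and polar coordinates for $y_\Lc$ centered at $c_\Lc$ give
\[
\int_{\R^{m-\ell}}\int_{\mathbb S}J(c,d|\theta)\,\lambda(\mathrm dd_\Lc)\,\mathrm dc_\Kc=2\int_{\R^m}p(y|\beta,2\Sigma)\,\mathrm dy=2 .
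\]
(Integrals over the entries in $\Kc$ are omitted if $\Kc$ is empty.) By Tonelli's theorem, the functions
\[
\E_0[p(y_\Kc|\theta)]\qquad\text{and}\qquad\E_0[h(\log s)^aJ(c,d|\theta)]
\]
have integrals $1$ and $2\,\E_0[h(\log s)^a]<\infty$, respectively. Hence both are finite for almost all $(c_\Kc,d_\Lc)$. They are jointly measurable in $(c,d)$ and $c_\Lc$ was arbitrary, so both are finite for almost all $(c,d)$.

Fix such a pair $(c,d)$. Theorem~\ref{thm:like} and dominated convergence, with the bound (\ref{eq:dom}), show that $\E_0[p(y|\theta)]/C(\omega)\to\E_0[p(y_\Kc|\theta)]$. This limit is finite, and it is positive because $p(y_\Kc|\theta)>0$. Thus, at every $\theta$,
\[
p(\theta|y)=\frac{p_0(\theta)\,p(y|\theta)/C(\omega)}{\E_0[p(y|\theta)]/C(\omega)}
\ \longrightarrow\ \frac{p_0(\theta)\,p(y_\Kc|\theta)}{\E_0[p(y_\Kc|\theta)]}=p(\theta|y_\Kc).
\]
Finally, pointwise convergence of probability densities to a probability density implies convergence in total variation \citep{S47}. \qed

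\section{Proof related to Section~\ref{sec:nec}}

\begin{proof}[Proof of Proposition~\ref{prp:nec}]
Let $\Sigma$ have a prior density supported on a compact set of positive definite matrices. Put $b_\nu=\exp(2^\nu)$. Independently of $\Sigma$, give $\beta$ a density proportional to
\[
\sum_{\nu\ge1}\nu\,b_\nu^{-\ell}\,2^{-a\nu}\,\mathbf 1[\beta\in U_\nu],
\]
for sets $U_\nu$ chosen below.

Suppose that, for all large $\nu$, the set $U_\nu$ contains the unit ball around $y=c+\omega_\nu d$, where $\omega_\nu/b_\nu$ has a finite positive limit. For $\beta$ in that ball, $p(y|\theta)\ge(1-\phi)^\ell g_\Sigma(y-\beta)$, which is bounded below by a positive constant on the support of the prior of $\Sigma$. Since $C(\omega_\nu)$ is of order $b_\nu^{-\ell}2^{-a\nu}$, the ratio $\E_0[p(y|\theta)]/C(\omega_\nu)$ is at least a positive constant times $\nu$. By Theorem~\ref{thm:like}, the posterior density then tends to zero along $\omega_\nu$, so robustness fails at $(c,d)$.

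For (i), take the shells $U_\nu=\{b_\nu-1\le\|\beta\|\le b_\nu+1\}$. They have the required property for every $(c,d)$, with $\omega_\nu$ determined by $\|y\|=b_\nu$. Their volumes are of order $b_\nu^{\ell-1}$, so the prior is proper and $\E_0[h(\log s)^{a'}]$ is at most a constant times $\sum_\nu\nu\,2^{(a'-a)\nu}<\infty$.

For (ii), take $\omega_\nu=b_\nu$ and let $U_\nu$ be the unit ball around $c+b_\nu d$. The prior is proper, and $\E_0[\|\beta\|^2]$ is at most a constant times $\sum_\nu\nu\,b_\nu^{2-\ell}2^{-a\nu}<\infty$. Hence (\ref{eq:original}) holds with $\kappa=1$.
\end{proof}

\end{document}
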